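\documentclass[10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\e}{\varepsilon}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\ext}{\mathrm{ext}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\title{Mixing times and starvation in almost all dense random-access networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the hard-core model of a random-access network on the random conflict graph $G(N,p)$, with $p\in(0,1)$ fixed and $N\to\infty$. For $p=1/2$ and a fixed common activation rate $\nu$, the mixing time is $N^{\gamma+o(1)}$ with high probability, where $\gamma=0$ if $\nu\le1$ and $\gamma=\log_2\frac{(1+\nu)^2}{4\nu}$ if $\nu>1$. The underlying estimate holds for every fixed $p$, uniformly over rates bounded away from zero. For every sequence of rates $\nu\ge1$ we also find the logarithmic asymptotics of the time that a given user waits for the medium in equilibrium. Finally, we consider block models with components of linear size, fixed activation rates, and fixed edge probabilities that are below one and are positive within components. We determine their mixing time up to a polynomial factor. It is at most polynomial if an explicit quadratic function has connected superlevel sets, and is $N^{\Theta(\log N)}$ otherwise.
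\end{abstract}

\noindent\textbf{Keywords:} random-access networks; hard-core model; random graphs; mixing times; starvation.

\section{Introduction}
\label{sec1}
In the standard idealization of carrier-sense random access, $N$ users form the vertex set $V$ of a \textit{conflict graph} $G$, and adjacent users cannot transmit together. An inactive user $v$ without active neighbors starts a transmission at rate $\nu_v$, and every transmission ends at rate one. The set $X(t)$ of active users is then a Markov process on the family $\Omega$ of independent sets of $G$. It is reversible with respect to the hard-core measure~\cite{BKMS}
\[
\pi(I)=\frac{w(I)}{Z},\qquad w(I)=\prod_{v\in I}\nu_v,\qquad Z=\sum_{I\in\Omega}w(I).
\]

High activation rates increase the throughput. They also hold the process near the same large independent set for a long time, during which the other users starve. Zocca, Borst and van Leeuwaarden~\cite{ZBL} quantified this effect for complete partite graphs, where transition times grow like a power of the rate with an exponent linear in the component size. They chose these graphs as a worst case among dense networks. Their concluding remarks predict milder behavior when some users in one component interfere, or when some users in different components do not. Later work treats grids~\cite{NZB}, bipartite graphs~\cite{HNT} and multi-channel networks~\cite{Z}, again for a fixed graph with rates tending to infinity. This leaves open how a \textit{typical} large dense network behaves, and how aggressive its users can be before they starve.

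The same process on $G(N,1/2)$ is, up to complementing the graph and rescaling time, Jerrum's Metropolis process for cliques. Jerrum~\cite{J} and Chen, Mossel and Zadik~\cite{CMZ} proved superpolynomial lower bounds on the time it needs to reach a set of size $(1+\e)\log_2N$. Coja-Oghlan and Efthymiou~\cite{CE} proved slow mixing on sparse random graphs at sufficiently high rates. Upper bounds for dense graphs are scarce, see the discussion in~\cite{M}. The least-eigenvalue criterion for rapid mixing in~\cite{CCCYZ} covers $G(N,1/2)$ for rates of order $N^{-1/2}$. At a constant rate, the size of the state space gives the bound $N^{O(\log N)}$, and we know of no earlier polynomial bound.

In this paper we determine the logarithmic asymptotics of both the mixing time and the starvation time on $G(N,p)$ for fixed $p$. The case $p=1/2$ describes almost all conflict graphs. We then pass to block models, which contain both of the perturbations of a complete partite graph considered in~\cite{ZBL}, and decide which of them mix in polynomial time at fixed rates. The model is specified in Section~\ref{sec2} and the results are stated in Section~\ref{sec3}.

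\section{Model description}
\label{sec2}
The users are divided into a fixed number $K$ of \textit{components} $V_1,\dots,V_K$, whose sizes $N_k$ are at least a fixed positive fraction of $N$. A user in $V_k$ and a user in $V_l$ interfere with probability $p_{kl}=p_{lk}$, independently over pairs. These probabilities are fixed and satisfy
\[
0\le p_{kl}<1,\qquad p_{kk}>0 .
\]
All users in $V_k$ have activation rate $\nu_k$. We put $A_{kl}=-\ln(1-p_{kl})$ and $\ell=\ln N$. An event holds \textit{with high probability} (whp) if its probability tends to one as $N\to\infty$. All estimates are for large $N$.

The case $K=1$ is $G(N,p)$. There we drop the component index and write
\[
q=1-p,\qquad b=1/q,\qquad L=\log_bN .
\]
By~\cite{BE}, the largest independent set of $G(N,p)$ has whp size
\begin{equation}\label{eq:alpha}
2L-2\log_bL+O(1).
\end{equation}
We may therefore assume that all states have size at most $2L$ if $K=1$, and size $O(\ell)$ in general.

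The \textit{profile} of $S\subseteq V$ is the vector $n(S)=(|S\cap V_k|)_{k\le K}$. The \textit{layer} $\Omega_n$ consists of the independent sets with profile $n$. We write $|n|=\sum_k|n_k|$, and $e_k$ for the $k$-th unit vector. Let $F(S)$ be the set of users outside $S$ with no neighbor in $S$, and let $F_k(S)=F(S)\cap V_k$. The natural predictions for $|F_k(S)|$ and for the total weight $w(\Omega_n)$ are
\[
\phi_k(n)=N_ke^{-(An)_k},\qquad
Y(n)=\exp\Big(-\tfrac12n^{\top}An+\tfrac12\sum_kA_{kk}n_k\Big)\prod_k\frac{(\nu_kN_k)^{n_k}}{n_k!}.
\]
They satisfy $\E\,w(\Omega_n)\le Y(n)$ and
\begin{equation}\label{eq:ratio}
\frac{Y(n+e_k)}{Y(n)}=\frac{\nu_k\phi_k(n)}{n_k+1}.
\end{equation}

The \textit{mixing time} $\tm$ is the first time at which the law of $X(t)$ is within total variation distance $1/4$ of $\pi$ for every initial state. For $f:\Omega\to\R$ let
\[
\D(f)=\sum_{I\in\Omega}w(I)\sum_{v\in I}\big(f(I)-f(I-v)\big)^2,
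\]
so that $\D(f)/Z$ is the Dirichlet form of the process. The \textit{relaxation time} $\trel$ is the least constant such that $\min_c\sum_Iw(I)(f(I)-c)^2\le\trel\D(f)$ for all $f$. It is standard~\cite[Ch.~20]{LP} that
\begin{equation}\label{eq:relmix}
\trel\ln2\le\tm\le\trel\ln\frac{4}{\min_I\pi(I)}.
\end{equation}
Taking for $f$ the indicator of a nonempty proper subset $\mathcal A\subset\Omega$ gives
\begin{equation}\label{eq:cut}
\trel\ge\frac{\min\{w(\mathcal A),w(\Omega\setminus\mathcal A)\}}{2\D(\mathbf 1_{\mathcal A})}.
\end{equation}
If $G$ has an edge, then some user $v$ is active with probability at most $1/2$, and the choice $\mathcal A=\{I:v\in I\}$ shows that $\trel\ge1/2$.

\section{Main results}
\label{sec3}
The first theorem gives the mixing time on $G(N,p)$. Define
\[
\psi(\nu)=0\quad\text{for }\nu\le1,\qquad\psi(\nu)=\ln\frac{(1+\nu)^2}{4\nu}\quad\text{for }\nu\ge1 .
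\]

\begin{thm}\label{thm:mix}
Fix $p\in(0,1)$ and $\nu_0>0$. There is a constant $C$ such that whp $G(N,p)$ satisfies, simultaneously for all $\nu\ge\nu_0$,
\[
\big|\ln\tm-L\,\psi(\nu)\big|\le C\sqrt L\,(\ln L)^2\ln(2+\nu).
\]
The same holds for $\trel$. In particular, $\tm=N^{\psi(\nu)/\ln b+o(1)}$ for fixed $\nu$.
\end{thm}

Mixing is thus polynomial at every fixed rate, and the exponent has a phase transition at $\nu=1$, whatever the value of $p$. The discrete-time heat-bath Glauber dynamics has nonnegative spectrum and relaxation time $N(1+\nu)\trel$. For fixed $\nu$ it therefore mixes in $N^{1+\psi(\nu)/\ln b+o(1)}$ steps. For example, it samples a nearly uniform independent set, or clique, of almost every graph in $N^{1+o(1)}$ steps from any initial state.

The theorem also covers the regime of~\cite{ZBL}, in which the graph is fixed first and $\nu\to\infty$. The exponent of $\nu$ is then $L+o(L)$, which is half the size of a maximum independent set. In a balanced complete partite graph, by contrast, the whole active set has to be vacated.

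The function $\psi$ has a simple meaning. An independent set of size about $2L$ acts like a component of a complete partite graph, except that the process escapes as soon as half of its users are inactive. For $\nu>1$ this has probability about $e^{-L\psi(\nu)}$. Such sets are rare, and they do not delay a network that starts idle.

\begin{prop}\label{prop:idle}
Fix $p\in(0,1)$ and $\nu>0$. There is a constant $C$ such that whp the process on $G(N,p)$ with $X(0)=\emptyset$ is within total variation distance $o(1)$ of $\pi$ at time $\exp(C(\ln\ln N)^2)$.
\end{prop}

The second theorem concerns starvation in equilibrium. Let $X(0)$ have law $\pi$, and let
\[
W=\inf\{t\ge0:1\in X(t)\}
\]
be the time that user $1$ waits for the medium.

\begin{thm}\label{thm:starve}
Fix $p\in(0,1)$, and let $\nu=b^s$ for an arbitrary sequence $s=s(N)\ge0$. Put
\[
\sigma=\min\{s,L\},\qquad\mu=\min\{\sigma,\,p(L+\sigma)\},\qquad\Delta=s\mu+\max\{L-\sigma^2/2,\,0\}.
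\]
Under the joint law of $G(N,p)$ and the stationary process, whp $|X(0)|=L+\sigma+O(\ln L)$, and
\[
\frac{\log_bW}{\Delta}\to1\quad\text{in probability.}
\]
\end{thm}

Table~\ref{tab} shows the resulting trade-off between throughput and starvation. Since at most $2L$ users can transmit at once, a wait of $N^{1-o(1)}$ is unavoidable for most users. Random access attains this exponent exactly when $\ln\nu=o(\sqrt{\ln N})$, and the wait is polynomial exactly when $\ln\nu=O(\sqrt{\ln N})$. The term $p(L+\sigma)$ matters only for $p<1/2$. It reflects the possibility that all neighbors of the user fall silent while the rest of the active set stays in place.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
$s=\log_b\nu$ & active users, up to $O(\ln L)$ & $\log_bW$, up to a factor $1+o(1)$\\
\hline
$0\le s\le\sqrt{2L}$ & $L+s$ & $L+s^2/2$\\
$\sqrt{2L}\le s\le L$ & $L+s$ & $s^2$\\
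$s\ge L$ & $2L$ & $sL$\\
\hline
\end{tabular}
\caption{Throughput and starvation for fixed $p\in[1/2,1)$.}
\label{tab}
\end{table}

The third theorem treats several components. For $\xi\in\R_+^K$ let
\[
\Phi(\xi)=\sum_k\xi_k-\tfrac12\xi^{\top}A\xi .
\]
Let $\Phi^*(\xi,\eta)$ be the supremum, over continuous paths from $\xi$ to $\eta$ in $\R_+^K$, of the minimum of $\Phi$ along the path. As in the theory of simulated annealing~\cite{HS}, define the \textit{critical depth}
\[
\Gamma=\sup_{\xi,\eta\in\R_+^K}\Big(\min\{\Phi(\xi),\Phi(\eta)\}-\Phi^*(\xi,\eta)\Big).
\]
The function $\Phi$ has bounded superlevel sets and is concave along rays. The path through the origin thus gives
\begin{equation}\label{eq:origin}
\Phi^*(\xi,\eta)\ge\min\{\Phi(\xi),\Phi(\eta),0\},
\end{equation}
and so $0\le\Gamma<\infty$. Moreover, $\Gamma=0$ if and only if all the sets $\{\xi\in\R_+^K:\Phi(\xi)>c\}$ are connected.

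\begin{thm}\label{thm:block}
Consider the block model of Section~\ref{sec2} with fixed rates $\nu_1,\dots,\nu_K>0$. There is a constant $C$ such that whp
\[
N^{-C}\le\tm\cdot\exp\Big(-\Gamma\ln^2\frac{N}{\ln N}\Big)\le N^{C}.
\]
In particular, the mixing time is polynomially bounded if and only if $\Gamma=0$.
\end{thm}

The constant $\Gamma$ depends neither on the rates nor on the relative sizes of the components. As an example, take $K=2$ with $A_{11}=A_{22}=\alpha$ and $A_{12}=\beta$. If $\beta\le\alpha$, then $\Phi$ is concave and $\Gamma=0$. If $\beta>\alpha$, then $\Phi$ increases as one moves away from the diagonal with $\xi_1+\xi_2$ fixed. Every point can then be moved uphill to one of the maxima $(1/\alpha,0)$ and $(0,1/\alpha)$, and a diagonal point can be moved to either. Comparing these maxima with the maximum on the diagonal gives
\[
\Gamma=\frac1{2\alpha}-\frac1{\alpha+\beta}>0 .
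\]
So any fixed excess of interference between the two components makes mixing superpolynomial, at every fixed rate.

\subsection*{Structure of the paper}
Section~\ref{sec4} proves a Poincar\'e inequality for layers in which many users are still unblocked. Section~\ref{sec5} handles the higher layers of $G(N,p)$ and proves Theorem~\ref{thm:mix} and Proposition~\ref{prop:idle}. Theorems~\ref{thm:starve} and~\ref{thm:block} are proved in Sections~\ref{sec6} and~\ref{sec7}, and Section~\ref{sec8} lists what remains open. Two counting lemmas are proved in the appendices.

\section{Mixing within a single layer}
\label{sec4}
In this section $K$ is arbitrary and all estimates are uniform in the rates. We need only one property of the graph, a quantitative form of the expansion property used in~\cite{CMZ}.

\begin{lem}\label{lem:free}
Whp, for all $S\subseteq V$ with $|S|\le\ell^2$ and all $k$ with $\phi_k(n(S))\ge\ell^{10}$,
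\[
\Big|\frac{|F_k(S)|}{\phi_k(n(S))}-1\Big|\le\ell^{-3}.
\]
\end{lem}
\begin{proof}
The variable $|F_k(S)|$ is binomial with mean $(1-O(\ell^2/N))\phi_k(n(S))$. By Chernoff's bound the estimate fails with probability at most $e^{-c\ell^4}$ for some $c>0$. There are $e^{O(\ell^3)}$ pairs $(S,k)$.
\end{proof}

We work on this event from now on. For all $|S|\le\ell^2$ it implies
\begin{equation}\label{eq:fewfree}
|F_k(S)|=O\big(\max\{\phi_k(n(S)),\ell^{10}\}\big).
\end{equation}
Indeed, we can delete users from $S$ until $\phi_k$ first reaches $\ell^{10}$, and this only enlarges $F_k(S)$.

Call a profile $n$ \textit{regular} if $\phi_k(n)\ge\ell^{11}$ for every $k$ with $n_k\ge1$. A regular profile has $|n|=O(\ell)$, and every profile below it is regular. Let $\bar f_n$ denote the average of $f$ over $\Omega_n$.

\begin{lem}\label{lem:layer}
Uniformly over regular $n$ and $f:\Omega\to\R$:
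\begin{itemize}
\item[\rm(a)] $w(\Omega_n)=(1+o(1))Y(n)$;
\item[\rm(b)] $\sum_{I\in\Omega_n}w(I)(f(I)-\bar f_n)^2\le2\D(f)$;
\item[\rm(c)] if $n_k\ge1$ and $n'=n-e_k$, then $(\bar f_n-\bar f_{n'})^2=O\big(\D(f)/\min\{Y(n),Y(n')\}\big)$.
\end{itemize}
\end{lem}

Part (b) uses the known principle that nearly commuting projections have a spectral gap~\cite{FNW,Ka}. It is closely related to the local-to-global theorems in~\cite{AL,O}.

\begin{proof}
Put $r=|n|$ and $\theta=\ell^{-3}$. The case $r=0$ is trivial. Assign a component to each index $1,\dots,r$, with $n_k$ indices assigned to $V_k$. Consider the tuples $(v_1,\dots,v_r)$ of distinct, pairwise nonadjacent users from the assigned components. Choosing the entries one at a time and using Lemma~\ref{lem:free} and~\eqref{eq:ratio} gives (a). It also shows that every admissible partial tuple can be completed.

For (b), give the tuples the uniform measure. Let $P_i$ be conditional expectation given all entries but the $i$-th, and put $H_i=1-P_i$ and $H=\sum_iH_i$.

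Take indices $i\ne j$, assigned to $V_k$ and $V_l$. Condition on the other entries, and let $S$ be the set they form. Consider the chain on $F_k(S)$ that draws $v_j$ given $v_i=x$ and then draws $v_i=x'$ given $v_j$. By Lemma~\ref{lem:free}, its transition probabilities are
\[
\sum_{y\in F_l(S\cup\{x,x'\})}\frac1{|F_l(S\cup\{x\})|\,|F_k(S\cup\{y\})|}
\ge\frac{1-\theta}{(1+\theta)^2\phi_k(n(S))}\ge\frac{1-4\theta}{|F_k(S)|}.
\]
The lemma applies because every value of $\phi_k$ or $\phi_l$ involved is at least a constant times $\ell^{11}$. The nontrivial eigenvalues of this chain are therefore at most $4\theta$. Hence, on functions with conditional mean zero, $\|P_iP_j\|\le2\sqrt\theta$ and $\|P_i+P_j\|\le1+2\sqrt\theta$. So every nonzero eigenvalue of $H_i+H_j$ is at least $1-2\sqrt\theta$, which gives
\[
H_iH_j+H_jH_i=(H_i+H_j)^2-(H_i+H_j)\succeq-2\sqrt\theta\,(H_i+H_j).
\]
Summing over pairs and using $r=O(\ell)$, we obtain $H^2\succeq(1-2r\sqrt\theta)H\succeq\frac12H$.

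Next we show that the kernel of $H$ consists of the constants. It suffices to join any two tuples $v,v'$ by changes of single entries, and we use induction on the number of entries in which they differ. Suppose that they differ at two indices $i,j$, with $j$ assigned to $V_l$. Let $S$ be the set of entries at which they agree, and pick $y\in F_l(S\cup\{v_i,v_i'\})$. Keep the common entries, put $y$ at index $j$, put $v_i$ or $v_i'$ at index $i$, and complete these two partial tuples to $z$ and $z'$. Each of the pairs $(v,z)$, $(z,z')$ and $(z',v')$ differs in fewer entries than $(v,v')$, as required.

It follows that $\mathrm{Var}(f)\le2\sum_i\|H_if\|^2$, where $f$ is evaluated at $I=\{v_1,\dots,v_r\}$. Since $f(I-v_i)$ does not depend on the $i$-th entry, $\|H_if\|^2\le\E(f(I)-f(I-v_i))^2$. As $w$ is constant on $\Omega_n$, this proves (b).

For (c), take $I$ uniform in $\Omega_n$ and $v$ uniform in $I\cap V_k$. The probability that $I-v=S$ is proportional to $|F_k(S)|$, so it is at most $2/|\Omega_{n'}|$. Write
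\[
\bar f_n-\bar f_{n'}=\big(\bar f_n-f(I)\big)+\big(f(I)-f(I-v)\big)+\big(f(I-v)-\bar f_{n'}\big).
\]
Squaring, taking expectations and applying (a) and (b) gives the claim.
\end{proof}

\section{Proofs of Theorem~\ref{thm:mix} and Proposition~\ref{prop:idle}}
\label{sec5}
In this section and the next, $K=1$, so that a profile is an integer and $\phi(n)=Nq^n$. Let $\nu\ge\nu_0$ and $\bar\nu=\max\{\nu,1\}$. None of the graph properties used for Theorem~\ref{thm:mix} involves $\nu$.

Let $m$ be the largest regular profile. Then $L-O(\ln L)\le m\le L$ and $\phi(m)<b\ell^{11}$. By~\eqref{eq:ratio}, $Y$ is increasing on $\{0,\dots,m\}$. By~\eqref{eq:fewfree}, $|F(S)|+1\le\ell^{12}$ whenever $|S|\ge m$. In particular,
\begin{equation}\label{eq:subsets}
\text{if }|S|\ge m,\text{ then }F(S)\text{ has at most }\ell^{12d}\text{ subsets of size at most }d.
\end{equation}
Put $a=\lfloor2L-3\log_bL\rfloor$. We have $\E|\Omega_n|=\binom Nnq^{\binom n2}$, so that $\nu^n\E|\Omega_n|=(1+o(1))Y(n)$ for $n\le2L$, and
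\begin{equation}\label{eq:top}
\E|\Omega_n|\le e^{O(L\ln L)}\qquad\text{for }a\le n\le2L .
\end{equation}
The next two lemmas are proved in Appendices~\ref{apA} and~\ref{apB}.

\begin{lem}\label{lem:count}
Whp, $|\Omega_n|\le\ell^2\,\E|\Omega_n|$ for all $n$, and $|\Omega_n|\ge\frac12\E|\Omega_n|$ for all $n\le a$.
\end{lem}

\begin{lem}\label{lem:cont}
There are an integer $u$ with $2L\le u\le2L+O(\sqrt L\ln L)$ and a number $M=\exp(O(\sqrt L\ln^2L))$ such that whp the following holds. For every $S\in\Omega$ and every $U\subseteq F(S)$ with $|U|+1\le\ell^{12}$, there are at most $M$ sets of size at most $u-|S|$ such that every independent subset of $U$ lies in one of them.
\end{lem}

Lemma~\ref{lem:cont} says that, up to the factor $M$, a state of size at least $m$ has no more extensions than it would have inside a single component of $u$ non-interfering users. This lets us compare with the birth-and-death process that describes one component in~\cite{ZBL}.

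\subsection{A truncated Poincar\'e inequality}
Let $\ext_i(S)$ be the number of independent sets of size $i$ that contain $S$. For $n\ge m$ define
\[
R_n=\max\Big\{\nu^{i-j}\ext_i(S)\Big/\binom ij\;:\;m\le j\le i\le n,\ S\in\Omega_j\Big\}.
\]
By~\eqref{eq:subsets},
\begin{equation}\label{eq:crude}
1\le R_n\le(\bar\nu\ell^{12})^{n-m}.
\end{equation}

\begin{prop}\label{prop:trunc}
For all $n\ge m$ and $f:\Omega\to\R$,
\[
\sum_{|I|\le n}w(I)\big(f(I)-\bar f_m\big)^2\le O(L^3)\,R_n\,\D(f).
\]
\end{prop}
\begin{proof}
For $j\le m$, Lemma~\ref{lem:layer}(c) and the monotonicity of $Y$ give $Y(j)(\bar f_j-\bar f_m)^2\le O(L^2)\D(f)$. By parts (a) and (b) of that lemma, the layers $j\le m$ together contribute $O(L^3)\D(f)$.

Let $m<i\le\min\{n,2L\}$ and $I\in\Omega_i$. Delete uniformly random users to obtain a chain $I=I_i\supset I_{i-1}\supset\dots\supset I_m$. By the Cauchy--Schwarz inequality,
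\[
(f(I)-\bar f_m)^2\le2L\;\E\Big[(f(I_m)-\bar f_m)^2+\sum_{j=m+1}^i\big(f(I_j)-f(I_{j-1})\big)^2\Big].
\]
For $S\in\Omega_j$ with $m\le j\le i$ we have
\[
\sum_{I\in\Omega_i}w(I)\,\PP(I_j=S)=w(S)\,\nu^{i-j}\ext_i(S)\Big/\binom ij\le R_n\,w(S).
\]
With Lemma~\ref{lem:layer}(b), this shows that layer $i$ contributes at most $6LR_n\D(f)$. It remains to sum over $i$.
\end{proof}

\subsection{The upper bound}
Let $m\le j\le i\le2L$ and $S\in\Omega_j$. Lemma~\ref{lem:cont} with $U=F(S)$ gives $\ext_i(S)\le M\binom{u-j}{i-j}$. Put $g(i)=\binom ui\bar\nu^i$. Since $\binom{u-j}{i-j}\big/\binom ij=\binom ui\big/\binom uj$, we get
\[
\nu^{i-j}\ext_i(S)\Big/\binom ij\le M\,\frac{g(i)}{g(j)}.
\]
The sequence $g$ is unimodal, so either $g(i)\le g(j)$ or $g(j)\ge g(m)$. In both cases $g(i)/g(j)\le(1+\bar\nu)^u/g(m)$. Using $\binom um\ge\binom{2m}m\ge4^m/(2m+1)$, we conclude that for every $n\ge m$,
\[
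R_n\le M(2m+1)(1+\bar\nu)^{u-2m}\,e^{m\psi(\nu)}.
\]
Here $u-2m=O(\sqrt L\ln L)$ and $m\le L$. Proposition~\ref{prop:trunc} with $n=\lfloor2L\rfloor$ now gives the upper bound on $\trel$ in Theorem~\ref{thm:mix}. The bound on $\tm$ follows from~\eqref{eq:relmix}, because $\ln(1/\min_I\pi(I))\le\ln|\Omega|+2L|\ln\nu|=O(L^2\ln(2+\nu))$.

\subsection{Traps and the lower bound}
Sets of states that hold the process for a long time are called traps in~\cite{KL}. We construct them by excluding intermediate overlaps, in the spirit of~\cite{CE,GS,J}.

Let $x\ge1$ be an integer and let $U\subseteq V$ have at least $L$ elements. A \textit{witness} for $U$ is an independent set $I$ with $|I\cap U|\ge L$ and $|I\setminus U|=x$. We call $U$ \textit{$x$-closed} if it has no witness. For an integer $h\ge L+x$ define
\[
\T(U,h)=\{I\in\Omega:\ |I|\ge h,\ |I\setminus U|<x\}.
\]
Let $B(n)$ be the number of subsets of an $n$-set that have at least $L$ elements. For $n\ge L$ we have $B(n)\le\min\{2^n,(n+1)^{n-L}\}$.

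\begin{lem}\label{lem:trap}
{\rm(a)} In $G(N,p)$, given the edges inside a fixed set $U$, the expected number of witnesses for $U$ is at most $B(|U|)q^{\binom x2}$.

{\rm(b)} If $U$ is $x$-closed, the process can leave $\T(U,h)$ only by a deactivation in a state of size $h$. On the event of Lemma~\ref{lem:free}, $|\T(U,h)|\le B(|U|)\ell^{12x}$.
\end{lem}
\begin{proof}
(a) There are at most $B(|U|)N^x$ candidates. Each requires at least $xL+\binom x2$ non-edges that are not inside $U$, and $Nq^L=1$.

(b) An activation that leaves $\T(U,h)$ would produce a witness. A state $I\in\T(U,h)$ has $|I\cap U|\ge L\ge m$ and $I\setminus U\subseteq F(I\cap U)$, so the count follows from~\eqref{eq:subsets}.
\end{proof}

We now prove the lower bound in Theorem~\ref{thm:mix}. For $\nu\le1$ it follows from $\trel\ge1/2$, so let $\nu>1$. Take $x=\lceil\sqrt L\ln L\rceil$ and $h=\lceil L\rceil+x$. By~\eqref{eq:top} and Lemma~\ref{lem:trap}(a), the expected number of sets in $\Omega_a$ that are not $x$-closed is at most $e^{O(L\ln L)}q^{\binom x2}=o(1)$. Applying~\eqref{eq:alpha} to two halves of $V$, we therefore find whp disjoint sets $S,S'\in\Omega_a$ such that $S$ is $x$-closed.

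Let $\mathcal A=\T(S,h)$. Lemma~\ref{lem:trap}(b) gives $\D(\mathbf 1_{\mathcal A})\le h\nu^h2^a\ell^{12x}$. Fix $2h-a$ users of $S$, and add at least half of the other $2(a-h)$ users of $S$. The resulting states lie in $\mathcal A$, and since $\nu>1$ their total weight is at least $\frac12(1+\nu)^{2(a-h)}$. The same construction in $S'$ gives states outside $\mathcal A$. Hence~\eqref{eq:cut} yields
\[
\trel\ge\frac{(1+\nu)^{2(a-h)}}{4h\,\nu^h\,2^a\,\ell^{12x}}.
\]
Both $h$ and $a-h$ equal $L+O(x)$, and $a\le2L$. So $\ln\trel\ge L\psi(\nu)-O(x\ln L\ln(2+\nu))$. Together with~\eqref{eq:relmix}, this completes the proof of Theorem~\ref{thm:mix}.\qed

\subsection{Starting from the idle state}
We prove Proposition~\ref{prop:idle}. Let $\tau$ be the hitting time of $\Omega_m$. In a state of size $j<m$, the total activation rate is $(1+O(\ell^{-3}))\nu\phi(j)$. The total deactivation rate is at most an $O(\ell^{-10})$ fraction of this. So with probability $1-o(1)$ we can couple the process up to time $\tau$ with one that makes $m$ uniformly chosen activations, after independent holding times of rates $\nu\phi(j)$. Thus $(\tau,X(\tau))$ is within total variation distance $o(1)$ of an independent pair whose first entry is at most $1$ and whose second entry is uniform on $\Omega_m$. Distance to stationarity is nonincreasing in time, so it suffices to treat a uniform start on $\Omega_m$.

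By~\eqref{eq:ratio}, $Y(m+j)/Y(m)\le(\nu b\ell^{11})^jq^{\binom j2}$. Lemma~\ref{lem:count} therefore gives $\kappa:=1/\pi(\Omega_m)\le e^{O(\ln^2\ell)}$. It also gives $\kappa^2\pi(|I|>n)=o(1)$ for $n=m+\lceil C'\ln\ell\rceil$, if $C'$ is a large constant.

Let $f$ be the density with respect to $\pi$ at time $t$. Then $0\le f\le\kappa$. By the spectral theorem and the inequality $\lambda e^{-2\lambda t}\le1/t$, we have $\D(f)\le Z\kappa^2/t$. Proposition~\ref{prop:trunc} and~\eqref{eq:crude} give
\[
\mathrm{Var}_\pi(f)\le O(L^3)R_n\kappa^2/t+\kappa^2\pi(|I|>n)\le e^{O(\ln^2\ell)}/t+o(1).
\]
The total variation distance is at most $\mathrm{Var}_\pi(f)^{1/2}$, and the proposition follows.\qed

\section{Throughput and starvation}
\label{sec6}
This section proves Theorem~\ref{thm:starve}. Fix $\e\in(0,1/2)$. By passing to subsequences, we may assume that each case distinction below has the same outcome for all $N$. Note that $\mu\ge p\sigma$, that $\Delta=L+s^2/2$ if $s\le\sqrt{2L}$, and that $\Delta=s\mu$ otherwise. In particular,
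\begin{equation}\label{eq:err}
(s+\ln L)\ln L=o(\Delta).
\end{equation}

\subsection{The stationary state}
By~\eqref{eq:ratio}, $Y(n+1)/Y(n)=b^{s+L-n}/(n+1)$. Hence, for an integer $L+y\in[m,2L]$,
\begin{equation}\label{eq:Y}
\log_b\frac{Y(L+y)}{Y(m)}=sy-\frac{y^2}2+O\big((s+|y|+\ln L)\ln L\big).
\end{equation}

\begin{lem}\label{lem:stat}
Whp the following hold.
\begin{itemize}
\item[\rm(a)] $|X(0)|=L+\sigma+O(\ln L)$.
\item[\rm(b)] $\log_b(Z/Y(m))=s\sigma-\sigma^2/2+o(\Delta)$.
\item[\rm(c)] User $1$ is not in $X(0)$ and has $p(L+\sigma)+o(L)$ neighbors in $X(0)$.
\end{itemize}
\end{lem}
\begin{proof}
Let $n_0=\lfloor L+\sigma-3\log_bL\rfloor$, so that $m+3\le n_0\le a$. Lemma~\ref{lem:count} gives $Z\ge Y(n_0)/3$ and $w(\Omega_n)\le\ell^2Y(n)$. For $n<n_0$ we have $Y(n+1)/Y(n)\ge L$, so the layers below $n_0-3$ have weight $o(Z)$.

Let $n_1=\lceil L+\sigma\rceil$. If $n_1>a$, then every state has size at most $2L\le n_1+O(\ln L)$. If $n_1\le a$, then $\sigma=s$, $Z\ge Y(n_1)/3$, and $Y(n+1)/Y(n)\le1/L$ for $n\ge n_1$. The layers above $n_1+3$ then have weight $o(Z)$. This proves (a). Applying~\eqref{eq:Y} and~\eqref{eq:err} to the remaining layers gives (b).

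By symmetry, $\PP(1\in X(0))=\E|X(0)|/N\to0$. For $I\not\ni1$, $\pi(I)$ is at most the hard-core probability of $I$ in the graph with user $1$ removed. A sample from the latter measure is independent of the edges at user $1$. Its number of neighbors of user $1$ is therefore conditionally binomial, and Chebyshev's inequality and (a) give (c).
\end{proof}

\subsection{The upper bound on the waiting time}
Let $t=b^{(1+\e)\Delta}$. For the given graph, let $f(I)$ be the probability that $W>t$ when $X(0)=I$. Then $0\le f\le1$, and $f$ vanishes on the states that contain user $1$. The spectral theorem for the process killed on these states gives $\D(f)\le Z/t$. It suffices to prove that $\sum_I\pi(I)f(I)^2\to0$ in probability.

Counting tuples with Lemma~\ref{lem:free} shows that a fraction $(1+o(1))m/N\ge1/N$ of $\Omega_m$ contains user $1$. Lemma~\ref{lem:layer}(b) thus gives $w(\Omega_m)\bar f_m^{\,2}/N\le2\D(f)$. Choose an integer $n=L+\sigma+O(\ln L)$ with $\pi(|I|>n)=o(1)$. By Proposition~\ref{prop:trunc},
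\[
\sum_I\pi(I)f(I)^2\le o(1)+\frac1t\Big(O(L^3)R_n+\frac{4NZ}{w(\Omega_m)}\Big).
\]
By~\eqref{eq:crude}, \eqref{eq:err} and Lemma~\ref{lem:stat}(b), the expression in parentheses has base-$b$ logarithm at most
\[
s\sigma+\max\{L-\sigma^2/2,0\}+o(\Delta).
\]
This settles the case $\sigma\le(1+\e/2)\mu$.

Otherwise $\mu=p(L+\sigma)$ and $s\ge\sigma>pL$. Put $d=(1+\e/4)\mu$. Let $\mathcal G$ be the set of states that avoid user $1$, contain at most $d$ of its neighbors, and have size at least $m+d$. By Lemma~\ref{lem:stat}, $\pi(\mathcal G)\to1$ in probability.

From $I\in\mathcal G$, deactivate the neighbors of user $1$ in order of their labels, and then activate user $1$. This path has at most $d+1$ steps and ends at a zero of $f$. Each step has coefficient at least $\nu^{-d}w(I)$ in $\D(f)$. The smaller endpoint $S$ of a step satisfies $S\subseteq I$, $|S|\ge m$ and $|I\setminus S|\le d$. By~\eqref{eq:subsets}, at most $\ell^{12d}$ paths use any given step. The Cauchy--Schwarz inequality now gives
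\[
\sum_{I\in\mathcal G}\pi(I)f(I)^2\le(d+1)(\nu\ell^{12})^d/t=b^{(1+\e/4+o(1))\Delta}/t\to0 .
\]

\subsection{The lower bound for $s>\sqrt{2L}$}
In this range the initial state lies in a trap that excludes user $1$ for long enough. Put
\[
x=\lceil\sigma^{2/3}\rceil,\qquad h=\lceil L+\sigma-(1-\e)\mu\rceil\ge L+x .
\]
Let $n=L+\sigma+O(\ln L)$. Then $B(n)=e^{O(\sigma\ln L)}$. By Lemma~\ref{lem:trap}(a), the expected number of sets in $\Omega_n$ that are not $x$-closed is at most $e^{-c\sigma^{4/3}}\E|\Omega_n|$ for some $c>0$. For $n\le a$, Markov's inequality and Lemma~\ref{lem:count} show that whp they form a vanishing fraction of $\Omega_n$. For $n>a$ we have $\sigma\ge L/2$, and by~\eqref{eq:top} there are whp none. The failure probabilities remain $o(1)$ after summing over the $O(\ln L)$ values of $n$. Hence $S=X(0)$ is whp $x$-closed and satisfies the conclusions of Lemma~\ref{lem:stat}.

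On this event $S\in\T(S,h)$. No state of $\T(S,h)$ contains user $1$. Such a state would avoid the neighbors of user $1$ in $S$, and so would have size at most $q(L+\sigma)+o(L)$, whereas $h\ge(q+\e p)(L+\sigma)$.

Starting from $S$, the probability of being in state $I$ at any given time is at most $\pi(I)/\pi(S)$, by stationarity of $\pi$. By Lemma~\ref{lem:trap}(b), the expected number of exits from $\T(S,h)$ up to time $t$ is therefore at most
\[
t\,h\,B(|S|)\,\ell^{12x}\,\nu^{h-|S|}=t\,b^{-(1-\e+o(1))s\mu}.
\]
This tends to zero for $t=b^{(1-2\e)\Delta}$, so whp $W>b^{(1-2\e)\Delta}$.

\subsection{The lower bound for $s\le\sqrt{2L}$}
In this range the process may pass through many traps, and we count the users that it serves. Put
\[
t=b^{(1-\e)\Delta}\le N^2,\qquad x=\lceil L^{2/5}\rceil,\qquad r=\lceil L^{3/10}\rceil,\qquad h=\lceil L\rceil+x .
\]
Call a state $S$ with $L\le|S|\le L+2\sqrt L$ \textit{exceptional} if it lies in no $x$-closed set of size at most $|S|+rx$. For such a state there is a sequence $U_0=S$, $U_i=U_{i-1}\cup I_i$, $1\le i\le r$, in which $I_i$ is a witness for $U_{i-1}$. For fixed sets, the conditions on $S,I_1,\dots,I_{i-1}$ involve only edges inside $U_{i-1}$. We can therefore apply Lemma~\ref{lem:trap}(a) $r$ times. Given that $S$ is independent, it is exceptional with probability at most
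\[
\Big(B(|S|+rx)\,q^{\binom x2}\Big)^r\le\exp\Big(r\big(O(L^{7/10}\ln L)-cL^{4/5}\big)\Big)\le e^{-c'L^{11/10}},
\]
where $c,c'>0$. By Markov's inequality and Lemma~\ref{lem:count}, whp the exceptional states form at most a fraction $N^{-3}$ of each of these layers.

In equilibrium, activations leading into a state $I$ occur at rate $|I|\pi(I)$. Thus whp no activation in $[0,t]$ leads into an exceptional state of $\Omega_h$. Also, whp $X(0)$ has size at most $L+2\sqrt L$ and is not exceptional. Every sojourn in $\{I:|I|\ge h\}$ begins at time $0$ or with an activation into $\Omega_h$. By Lemma~\ref{lem:trap}(b), each sojourn that begins in $[0,t]$ then stays in a set $\T(U,h)$ with $|U|=L+O(L^{7/10})$. It therefore involves at most $2L\,B(|U|)\ell^{12x}=N^{o(1)}$ users.

Let $Q$ be the number of activations in $[0,t]$ that lead to a state of size at most $h$. We have shown that whp at most $(Q+1)N^{o(1)}$ distinct users are active during $[0,t]$. Since $sx=o(L)$, Lemma~\ref{lem:count}, Lemma~\ref{lem:stat}(b) and~\eqref{eq:Y} give $\pi(|I|\le h)\le b^{-s^2/2+o(L)}$. So whp
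\[
\E[Q\mid G]\le t\,h\,b^{-s^2/2+o(L)}\le N^{1-\e+o(1)}.
\]
The fraction of users that are active at some time in $[0,t]$ thus tends to zero in probability. By symmetry, the expectation of this fraction is $\PP(W\le t)$. This completes the proof of Theorem~\ref{thm:starve}.\qed

\section{Networks with several components}
\label{sec7}
We now prove Theorem~\ref{thm:block}. The rates are fixed and all states have size $O(\ell)$, so any two states have weights within a factor $N^{O(1)}$. By~\eqref{eq:relmix} it suffices to estimate $\trel$.

Put $\Lambda=\ell-\ln\ell$. For $n_k=O(\ell)$, Stirling's formula gives $\ln n_k!=n_k\ln\ell+O(\ell)$. Hence, uniformly for $|n|=O(\ell)$,
\begin{equation}\label{eq:land}
\ln Y(n)=\Lambda^2\Phi(n/\Lambda)+O(\ell).
\end{equation}
In particular, $Y$ changes by a factor $N^{O(1)}$ between adjacent profiles. There are $O(\ell^K)$ relevant profiles, so by Markov's inequality whp $w(\Omega_n)\le N\,Y(n)$ for all of them.

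\subsection{Descent to regular profiles}
The \textit{descent} from a profile $n$ has stages $k=1,\dots,K$. In stage $k$ we lower $n_k$ by one as long as $n_k\ge1$ and $\phi_k(n)<\ell^{11}$. Let $\rho(n)$ be the final profile. The descent from a state $I$ follows the descent from $n(I)$, and at each step deactivates the lowest-labeled active user of the relevant component.

\begin{lem}\label{lem:desc}
For profiles with $|n|=O(\ell)$:
\begin{itemize}
\item[\rm(a)] $\rho(n)$ is regular, and $\rho(n)=n$ if $n$ is regular. If $|n-n'|=1$, then $|\rho(n)-\rho(n')|=O(1)$.
\item[\rm(b)] Every profile $n'$ on the descent from $n$ has $Y(n')\ge Y(n)/N$.
\item[\rm(c)] Whp, every state lies on the descents of at most $N^{O(1)}$ states.
\end{itemize}
\end{lem}
\begin{proof}
(a) Later stages cannot decrease $\phi_k$, so $\rho(n)$ is regular, and a regular profile is never changed. Stage $k$ replaces $n_k$ by
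\[
\min\Big\{n_k,\ \max\Big\{0,\ \Big\lfloor\frac{\ln(N_k/\ell^{11})-\sum_{l\ne k}A_{kl}n_l}{A_{kk}}\Big\rfloor\Big\}\Big\}.
\]
Each of these $K$ maps sends profiles at bounded distance to profiles at bounded distance.

(b) By~\eqref{eq:ratio}, a step of stage $k$ that ends in $n'$ divides $Y$ by at most $\nu_k\phi_k(n')$. This number is $O(\ell^{11})$, and it grows by the factor $e^{A_{kk}}>1$ from one step to the next. It therefore exceeds one in only $O(\ln\ell)$ steps. The total loss is at most $e^{O(\ln^2\ell)}\le N$.

(c) Let $S$ be reached by a step of stage $k$. Then $|F_k(S)|=O(\ell^{11})$ by~\eqref{eq:fewfree}. The state at the start of that stage is the union of $S$ and an independent subset of $F_k(S)$. Apply Lemma~\ref{lem:cont} to the random graph $G[V_k]$, with the empty set as its state and $U=F_k(S)$. It shows that there are at most $M2^u=N^{O(1)}$ such subsets. Repeating this for the earlier stages proves the claim.
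\end{proof}

\subsection{The upper bound}
Let $n^*$ maximize $Y$ among regular profiles. Given $f$, put $c=\bar f_{n^*}$. Apply the Cauchy--Schwarz inequality along the descent of each state. Lemma~\ref{lem:desc}(c) and Lemma~\ref{lem:layer}(a),(b) give
\begin{equation}\label{eq:reduce}
\sum_Iw(I)(f(I)-c)^2\le N^{O(1)}\Big(\D(f)+\sum_{n\text{ regular}}Y(n)(\bar f_n-c)^2\Big).
\end{equation}

Fix a regular $n$. By the definition of $\Gamma$, there is a continuous path from $n/\Lambda$ to $n^*/\Lambda$ on which
\[
\Phi\ge\min\{\Phi(n/\Lambda),\Phi(n^*/\Lambda)\}-\Gamma-1/\ell .
\]
It stays in a bounded set that does not depend on $N$. Multiply it by $\Lambda$ and round it to a lattice path from $n$ to $n^*$. By~\eqref{eq:land}, every profile $n'$ on this lattice path satisfies
\begin{equation}\label{eq:height}
Y(n')\ge N^{-O(1)}e^{-\Gamma\Lambda^2}Y(n).
\end{equation}
Apply $\rho$ to each profile of the path. Consecutive images are at bounded distance, and we join them by monotone paths through their coordinatewise minimum. The result is a path of regular profiles from $n$ to $n^*$, which still satisfies~\eqref{eq:height} by Lemma~\ref{lem:desc}(a),(b). After erasing loops, it has length $O(\ell^K)$.

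Summing Lemma~\ref{lem:layer}(c) along this path gives $Y(n)(\bar f_n-c)^2\le N^{O(1)}e^{\Gamma\Lambda^2}\D(f)$. With~\eqref{eq:reduce} we obtain $\trel\le N^{O(1)}e^{\Gamma\Lambda^2}$.

\subsection{The lower bound}
If $\Gamma=0$, then $\trel\ge1/2$ suffices. Let $\Gamma>0$, and choose $\xi,\eta$ with
\[
\min\{\Phi(\xi),\Phi(\eta)\}\ge\Phi^*(\xi,\eta)+\Gamma-1/\ell .
\]
By~\eqref{eq:origin}, both points lie in the bounded set $\{\Phi>0\}$. Round $\Lambda\xi$ and $\Lambda\eta$ to profiles $n$ and $n'$. We work in a box $[0,O(\ell)]^K$ that contains $n$, $n'$ and the profiles of all states.

Call a profile in the box \textit{high} if $\ln Y\ge\Lambda^2\Phi^*(\xi,\eta)+C'\ell$ there. Let $\mathcal P$ be the set of profiles that are joined to $n$ by a lattice path of high profiles. If the constant $C'$ is large, then $n'\notin\mathcal P$. Otherwise~\eqref{eq:land} would give a polygonal path from $\xi$ to $\eta$ on which $\Phi>\Phi^*(\xi,\eta)$. By Lemma~\ref{lem:desc}(b), the descents from $n$ and $n'$ consist of high profiles. Hence $\rho(n)\in\mathcal P$ and $\rho(n')\notin\mathcal P$.

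Let $\mathcal A=\{I:n(I)\in\mathcal P\}$. Lemma~\ref{lem:layer}(a), applied to $\rho(n)$ and $\rho(n')$, gives
\[
\min\{w(\mathcal A),w(\Omega\setminus\mathcal A)\}\ge N^{-O(1)}\exp\big(\Lambda^2(\Phi^*(\xi,\eta)+\Gamma)\big).
\]
Every transition out of $\mathcal A$ ends in a state whose profile is not high, and each state has at most $N$ neighboring states. The upper bound on the weights of the layers therefore gives $\D(\mathbf 1_{\mathcal A})\le N^{O(1)}\exp(\Lambda^2\Phi^*(\xi,\eta))$. By~\eqref{eq:cut}, $\trel\ge N^{-O(1)}e^{\Gamma\Lambda^2}$, which completes the proof of Theorem~\ref{thm:block}.\qed

\section{Conclusions}
\label{sec8}
The results separate two causes of slow dynamics that coincide in a complete partite network. The first is the presence of individual large independent sets. On $G(N,p)$ they cost only a polynomial factor at a fixed rate, and they change the exponent of the stationary waiting time only when $\ln\nu$ reaches the order $\sqrt{\ln N}$. The second is competition between components. In the block model it makes mixing superpolynomial at every fixed rate as soon as $\Gamma>0$.

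Our estimates are on a logarithmic scale, so they do not give limit laws of the kind obtained in~\cite{ZBL}. We have not determined the order of the mixing time within the $N^{o(1)}$ range for $\nu\le1$. For $K\ge2$, the polynomial exponent when $\Gamma=0$ and the effect of growing rates also remain open.

\appendix
\section{Proof of Lemma~\ref{lem:count}}
\label{apA}
The upper bound follows from Markov's inequality and a union bound over $n\le2L$. The lower bound is the classical second moment computation~\cite{BE}. Two uniformly random $n$-sets share exactly $i$ users with probability at most $\binom ni(n/N)^i$. Hence, for $n\le a$,
\[
\frac{\mathrm{Var}|\Omega_n|}{(\E|\Omega_n|)^2}\le\sum_{i=2}^n\binom ni\Big(\frac nN\Big)^ib^{\binom i2}\le\sum_{i=2}^n\Big(\frac{e\,n^2\,b^{i/2}}{iN}\Big)^i .
\]
The base of the $i$-th term is at most $4eL^2N^{-1/2}$ for $i\le L$, and at most $4eL^{-1/2}$ for $L<i\le a$. The sum is therefore $O(N^{-1/2})$. Chebyshev's inequality and a union bound over $n$ finish the proof.\qed

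\section{Proof of Lemma~\ref{lem:cont}}
\label{apB}
Let $\delta=L^{-1/2}$ and $u_0=\lceil2L+C\sqrt L\ln L\rceil$. By Chernoff's bound, a given set of $u_0$ users spans fewer than $\delta\binom{u_0}2$ edges with probability at most
\[
\exp\Big(-\binom{u_0}2\big(\ln b-O(\delta\ln L)\big)\Big).
\]
For a large constant $C$ this is $o(N^{-u_0})$. So whp every set of $u_0$ users has edge density at least $\delta$. By averaging, the same holds for every larger set. In particular $|S|<u_0$ for all $S\in\Omega$.

We now use the procedure of Kleitman and Winston~\cite{KW}. Let $T\subseteq U$ be independent, and start with $U'=U$ and $T'=\emptyset$. As long as $|U'|+|S|\ge u_0$, take a user $v$ of largest degree in $G[U']$, breaking ties by label. If $v\notin T$, delete $v$ from $U'$. If $v\in T$, move $v$ from $U'$ to $T'$ and delete its neighbors from $U'$.

At the end, $T\subseteq T'\cup U'$ and $|U'|<u_0-|S|$. The final $U'$ is determined by the final $T'$, because running the procedure on $T'$ in place of $T$ gives the same steps.

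At every step, all edges of $G[S\cup U']$ lie inside $U'$, since $S$ is independent and $U'\subseteq F(S)$. Hence $U'$ spans at least $\delta\binom{|U'|}2$ edges, and $v$ has degree at least $\delta(|U'|-1)$. Each step with $v\in T$ thus removes at least $\delta|U'|$ users from $U'$. It follows that $|T'|\le u_1:=\lceil1+12\delta^{-1}\ln\ell\rceil$.

There are at most $M=\ell^{12u_1}$ possible sets $T'$. With $u=u_0+u_1$, each of the corresponding sets $T'\cup U'$ has size at most $u-|S|$, as required.\qed

\end{document}
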